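\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{proposition}{\indent\sc Proposition}
\newtheorem{lemma}{\indent\sc Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Variational Bayesian inversion for flows in random media creates stagnation points and permeability blow-up\\ at the observation wells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the mean-field variational Bayesian reconstruction of a lognormal permeability from pressures measured at finitely many wells. The prior is a Whittle--Mat\'ern field, and the approximation factorizes over its Karhunen--Lo\`eve coefficients. We prove that, as the noise decreases, the approximation moves to fields that the exact posterior excludes. For sufficiently smooth priors and arbitrary positive data, every well becomes a stagnation point of the reconstructed flow. In three dimensions the reconstructed permeability at every well also tends to infinity, at least like a power of the inverse noise level. For priors of any smoothness, either the wells become stagnation points or the H\"older norm of the reconstruction diverges. The exact posterior has none of these features. The results hold for arbitrary non-Gaussian factors, and for mixtures of stretched-exponentially many product measures.
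\end{abstract}

\section{Introduction}

The permeability of a porous medium is often inferred from pressures recorded at a few wells. Such data leave most of the field undetermined, and the Bayesian formulation describes the remaining uncertainty by a posterior distribution \cite{stuart}. Sampling the posterior takes very many forward solves. A common substitute is mean-field variational Bayes (VB), which replaces it by the nearest product measure in Kullback--Leibler divergence \cite{blei,jinzou,curtis}. VB is known to understate variances. Its location is usually trusted, and in a linear Gaussian model its mean is exact. {\it Our objective} is to decide whether this trust is justified in the flow problem. We show that for accurate data it is not.

The model is the single-phase flow equation
\begin{equation}\label{model}
-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,
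\end{equation}
with $u$ observed at $x_1,\dots,x_M$ under noise of size $\sigma$. Yang, Guha, Efendiev and Mallick \cite{yang} expanded $\log\kappa$ in a Karhunen--Lo\`eve expansion (KLE), separated the forward solution over the KLE coefficients, and derived a fast VB algorithm in which these coefficients are independent. In their experiments with 9 and 100 wells, the VB fields were comparable to those from Markov chain Monte Carlo. Their consistency theorem concerns the exact posterior and the distribution of the observations. It leaves open whether the VB permeability is a faithful substitute for the Bayesian one. We study this question for the exact forward map, so that the only error is the factorization.

The available guarantees for the VB reconstruction assume that the data eventually identify the unknown. This is the setting of the parametric results in \cite{wangblei,lu}. It is also the setting of Zu, Jia and Meng \cite{zu}, who build on \cite{zhanggao} to obtain contraction rates for \eqref{model} when the observation points fill the domain. Without such an assumption, exact recovery of the mean is known under symmetry of the target \cite{margossian}. None of these results applies to a fixed set of wells.

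Failures of VB are known in other models. The variational objective favors parameters to which the likelihood is insensitive \cite{hinton}, and the resulting bias is discussed in \cite{turner}. There are rigorous results on spurious structure in topic models \cite{ghorbani} and on mode collapse \cite{sheng}. The closest theorem to ours is that of Coker et al.\ \cite{coker}, who show that wide mean-field neural networks can ignore the data. Like them, we compare the optimizer with a trial measure. The failure found here is of the opposite kind: VB fits the data and overrides the prior. For elliptic inverse problems, mean-field families are compared numerically with richer ones in \cite{povala,nitzler}. We know of no earlier result that identifies the artifacts described below.

Our contributions are:
1) showing, for smooth priors, that VB forces $\nabla u(x_i)\to0$ at every well, and $\kappa(x_i)\ge\sigma^{-c}$ in three dimensions;
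2) showing, for every smoothness, that stagnation can be avoided only by divergence of the field;
3) showing that the exact posterior behaves in neither way; and
4) deducing that a mixture of separable densities needs stretched-exponentially many terms to approximate it.

\section{Outline of the paper}

Let $d\in\{2,3\}$, $\Omega=(0,\pi)^d$, and let $f\in C^\infty(\overline\Omega)$ satisfy $\min f>0$. We write $\kappa=e^W$. The wells $x_1,\dots,x_M\in\Omega$ are distinct and fixed. They only record the pressure and do not enter \eqref{model}. The data are
\begin{equation}\label{data}
y=G(W)+\sigma e,\qquad G_i(W)=u(x_i),\qquad e\sim\mathcal N(0,\mathrm{Id}).
\end{equation}
We let $\sigma\to0$, which is equivalent to averaging more and more readings at each well.

The following picture motivates the proofs. A product measure can fit the data only by narrowing every coordinate that moves $G$ by more than $\sigma$, and it pays in relative entropy for each of them. The sensitivity of a point value is singular at the well, so a great many KLE coordinates matter. The singularity can be removed by placing each well in a highly permeable lens. The prior cost of the lenses is only of order $\log^2(1/\sigma)$, and the saving is a power of $1/\sigma$. Hence the optimizer must also remove the singularity, and this constrains the flow at the wells.

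Section \ref{sec:forward} describes the sensitivity of the forward solution, and Section \ref{sec:prior} specifies the prior. Section \ref{sec:post} defines the variational posterior and bounds its objective. The main theorems are in Section \ref{sec:main}, and their scope is discussed in Section \ref{sec:disc}. The longer proofs are in the appendices.

We write $O(K^{-\infty})$ for a quantity that is $O(K^{-n})$ for every $n$, and use $O(\sigma^\infty)$ in the same way.

\section{Forward solution and its sensitivity}\label{sec:forward}

\subsection{Elliptic estimates}

Extend $W$ evenly, and $u$ and $f$ oddly, across the faces of $\Omega$. Then \eqref{model} holds on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. H\"older exponents $\alpha,\beta$ are positive non-integers, and $\|\cdot\|_\alpha$ is the norm of $C^\alpha(\mathbb T)$. Sobolev spaces are denoted by $H^{m,p}$, and $\cL_W=-\nabla\cdot(e^W\nabla\,\cdot\,)$. We use three classical facts \cite{gt,lsw}.

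\begin{itemize}
\item[(E1)] If $\Omega'$ is $\Omega$ or a ball in $\Omega$, and $\cL_Ww=\phi$ in $\Omega'$ with zero boundary values, then $\|w\|_\infty\le C\|\phi\|_{L^2}/\inf_{\Omega'}\kappa$. The maximum principle gives $|w|\le\|\phi\|_\infty u/\min f$. If the oscillation of $W$ on a ball $B(x,\rho)\subset\Omega$ is at most a fixed constant, then the lower bound for the Green function of the ball gives $u(x)\ge c\rho^2/\kappa(x)$.

\item[(E2)] Call $W$ \emph{$\beta$-regular at scale $\rho\le1$} if the functions $W(x+\rho\,\cdot)-W(x)$, $x\in\mathbb T$, are bounded in $C^\beta(B(0,2))$ by a fixed constant. If in addition $\cL_Ww=\phi$ in $B(x,2\rho)$, then $F=\kappa(x)(\nabla w)(x+\rho\,\cdot)$ satisfies the Schauder estimate
\[
\|F\|_{C^\beta(B(0,1))}\le C\|F\|_{L^1(B(0,2))}+C\rho\|\phi(x+\rho\,\cdot)\|_{C^{\beta-1}(B(0,2))}.
\]
For $\beta<1$ the last norm is that of $L^\infty$.

\item[(E3)] For $1<p<\infty$, the global and interior $H^{1,p}$ regularity estimates for $\cL_Ww=\nabla\cdot F$, $F\in L^p$, hold uniformly for $W$ in bounded subsets of $C^\alpha$.
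\end{itemize}

For $\alpha<1$, the map $W\mapsto u$ is analytic from $C^\alpha$ to $C^{1+\alpha}$, since operator inversion is analytic. Its derivatives in directions $h,h'$ vanish on $\partial\Omega$ and solve
\begin{align}
\cL_Wu_h&=\nabla\cdot(h\kappa\nabla u)=\nabla h\cdot\kappa\nabla u-hf,\label{d1}\\
\cL_Wu_{hh'}&=\nabla\cdot\big(\kappa(h\nabla u_{h'}+h'\nabla u_h+hh'\nabla u)\big)\nonumber\\
&=\nabla h\cdot\kappa\nabla u_{h'}+\nabla h'\cdot\kappa\nabla u_h+hh'f.\label{d2}
\end{align}
The non-divergence forms require $h,h'\in C^1$. The divergence forms and (E3) with $p=4$ give
\begin{equation}\label{rough}
|DG(W)h|\le C_R\|h\|_\infty,\quad |D^2G(W)(h,h)|\le C_R\|h\|_\infty^2\qquad\text{if }\|W\|_\alpha\le R.
\end{equation}
We also need bounds that do not depend on the contrast of $\kappa$.

\begin{lemma}\label{flux}
Let $W$ be $\beta$-regular at scale $\rho$, and let $\cL_Ww=\phi$ in $\Omega$ with $w|_{\partial\Omega}=0$. Then $\|\kappa\nabla w\|_\infty\le C\rho^{1-d}\|\phi\|_\infty$. Consequently, if $\Lambda\ge1$ and $\|\nabla W\|_\infty\le C\Lambda$, then
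\begin{equation}\label{smooth}
\begin{split}
|DG_i(W)h|&\le C\Lambda^{d-1}\|h\|_{C^1}\,G_i(W),\\
|D^2G_i(W)(h,h')|&\le C\Lambda^{2d-2}\|h\|_{C^1}\|h'\|_{C^1}\,G_i(W).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\beta<1$ and work on $\mathbb T$. Let $|\kappa\nabla w|$ attain its maximum $A$ at $x$. Put $B=B(x,2\rho)$ and $[w_-,w_+]=w(\overline B)$. On $B$ the coefficient is comparable to $\kappa(x)$, so $w_+-w_-\le C\rho A/\kappa(x)$. Testing the equation with $\min(\max(w,w_-),w_+)-w_-$ gives
\[
\int_B\kappa|\nabla w|^2\le C(w_+-w_-)\|\phi\|_\infty .
\]
Hence $\rho^{-d}\int_B|\kappa\nabla w|^2\le C\rho^{1-d}A\|\phi\|_\infty$. By (E2),
\[
A\le C(\rho^{1-d}A\|\phi\|_\infty)^{1/2}+C\rho\|\phi\|_\infty,
\]
which proves the first claim. Applying it to $u$ and $u_h$ with $\rho=1/\Lambda$ bounds the right sides of \eqref{d1} and \eqref{d2}. The maximum principle in (E1) then gives \eqref{smooth}.
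\end{proof}

\subsection{Sensitivity at high frequency}

Let $g_i$ be the Dirichlet Green function of $\cL_W$ with pole $x_i$. By \eqref{d1},
\begin{equation}\label{sens}
DG_i(W)h=-\int_\Omega hS_i,\qquad S_i=\kappa\nabla u\cdot\nabla g_i .
\end{equation}
Fix a well $x_i$ and a cutoff $\chi\in C_c^\infty(\Omega)$ equal to $1$ near it. With $z=x-x_i$, set
\[
a(W,k)=DG_i(W)[\chi e^{\ii k\cdot z}],\qquad \cA_K=\mathbb Z^d\cap[K,2K]^d .
\]
For large $k$, the behavior of $a(W,k)$ is governed by $\nabla u(x_i)$ and by the matrix
\begin{equation}\label{U}
U_i=2\nabla^2u(x_i)+\frac{f(x_i)}{\kappa(x_i)}\,\mathrm{Id},
\end{equation}
which is defined when $W\in C^\alpha$, $\alpha>1$. Equation \eqref{model} gives
\begin{equation}\label{trace}
\operatorname{tr}U_i=(d-2)\frac{f(x_i)}{\kappa(x_i)}-2\nabla W(x_i)\cdot\nabla u(x_i).
\end{equation}

Let $\mathcal P_j$ be the finite-dimensional space of complex homogeneous polynomials in $k$ of degree $j$, divided by $|k|^{2j}$. We fix a norm on it. Define $p_1\in\mathcal P_1$ and $p_2\in\mathcal P_2$ by
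\begin{equation}\label{symbols}
p_1(W,k)=\frac{\ii k\cdot\nabla u(x_i)}{|k|^2},\quad
p_2(W,k)=-\frac{k^\top U_ik+(k\cdot\nabla W(x_i))(k\cdot\nabla u(x_i))}{|k|^4}.
\end{equation}
The next two lemmas are quantitative versions of the standard parametrix construction. Their proofs are in Appendix \ref{app:forward}.

\begin{lemma}\label{low}
Let $m\in\{1,2\}$ and $m-1<\alpha<m$. Uniformly for $\|W\|_\alpha\le R$, as $K\to\infty$,
\[
K^{-d}\sum_{k\in\cA_K}\Big|a(W,k)-\sum_{j\le m}p_j(W,k)\Big|^2=o(K^{-2m}).
\]
\end{lemma}

\begin{lemma}\label{high}
Let $\Lambda\ge1$ and $\|\nabla^jW\|_\infty\le C_j\Lambda^j$ for all $j\ge1$. There are $p_j(W,\cdot)\in\mathcal P_j$, $j\ge3$, such that for all $n\ge2$ and $|k|\ge\Lambda$,
\[
\Big|a(W,k)-\sum_{j\le n}p_j(W,k)\Big|\le C_n'\,G_i(W)\,\Lambda^d(\Lambda/|k|)^{n-1}.
\]
\end{lemma}

\section{Priors and the inverse problem}\label{sec:prior}

For $k\in\mathbb N_0^d$, let $\Phi_k$ be the product of cosines with frequencies $k_1,\dots,k_d$, normalized in $L^2(\Omega)$. The prior $\Pi$ is given by the KLE
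\begin{equation}\label{kle}
W=\sum_{|k|\le N}\theta_k\psi_k,\qquad \psi_k=\sqrt{\lambda_k}\,\Phi_k,\qquad \lambda_k\asymp(1+|k|)^{-2s},
\end{equation}
with independent $\theta_k\sim\mathcal N(0,1)$. Its smoothness is $\nu=s-d/2$, and we assume $\nu>0$. This includes the Whittle--Mat\'ern priors with Neumann boundary conditions \cite{lindgren}, for any variance and correlation length.

We allow any truncation level $\sigma^{-1/s}\le N\le\infty$, so that the modes with amplitude above the noise level are retained. The posterior is
\[
d\Pi_y=Z^{-1}\exp\Big(-\frac{|G(W)-y|^2}{2\sigma^2}\Big)\,d\Pi,\qquad 0<Z\le1 .
\]
Pressures are positive, and we let $y$ range over an arbitrary compact set $\mathcal Y\subset(0,\infty)^M$. All limits as $\sigma\to0$ are uniform in $y\in\mathcal Y$ and in $N$.

We use one standard estimate for random series. Let $\eta_k$ be independent fair signs or standard Gaussians, let $|b_k|\le1$, and let $0<\beta<\nu-\alpha$. Khintchine's inequality and Sobolev embedding give, for all $p\ge1$ and $K\ge0$,
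\begin{equation}\label{series}
\Big(E\Big\|\sum_{|k|\ge K}b_k\eta_k\psi_k\Big\|_\alpha^p\Big)^{1/p}\le C_p(1+K)^{-\beta}.
\end{equation}

\section{Posterior calculation}\label{sec:post}

\subsection{Variational Bayesian method}

A \emph{product measure} is a law under which the $\theta_k$ are independent, with arbitrary marginals. VB minimizes $\KL(Q,\Pi_y)$ over a family $\mathcal Q$. Equivalently, it minimizes
\begin{equation}\label{free}
\cF(Q)=\KL(Q,\Pi)+\frac{E_Q|G(W)-y|^2}{2\sigma^2}=\KL(Q,\Pi_y)-\log Z .
\end{equation}
We allow any family $\mathcal Q$ that contains the Gaussian product measures and consists of mixtures of at most $\exp(\sigma^{-d/(2s)})$ product measures. The Gaussian and the unrestricted mean-field families are the main examples. A \emph{variational posterior} is any $Q_\sigma\in\mathcal Q$ with
\[
\KL(Q_\sigma,\Pi_y)\le C_0\Big(1+\inf_{Q\in\mathcal Q}\KL(Q,\Pi_y)\Big),
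\]
where $C_0\ge1$ is fixed. Thus exact minimization is not required.

\subsection{A bound on the variational objective}

\begin{proposition}\label{upper}
For every $\gamma>d/(2s)$ and all small $\sigma$, some Gaussian product measure $Q$ satisfies $\cF(Q)\le\sigma^{-\gamma}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Let $\cM_\gamma$ be the set of finite mixtures $Q=\sum_{l=1}^Lw_lQ_l$ of product measures with
\[
\KL(Q,\Pi_y)+\log L\le\sigma^{-\gamma}.
\]
Fix $\gamma>d/(2s)$. By Proposition \ref{upper} and \eqref{free}, for small $\sigma$ every variational posterior belongs to $\cM_\gamma$, and $-\log Z\le\sigma^{-\gamma}$.

Mixtures reduce to product measures by the entropy bound of Jaakkola and Jordan \cite{jj}. Indeed, for $Q\in\cM_\gamma$,
\begin{equation}\label{mix}
\sum_lw_l\cF(Q_l)=\cF(Q)+\sum_lw_l\KL(Q_l,Q)\le\cF(Q)+\log L\le2\sigma^{-\gamma}.
\end{equation}
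For any $\gamma'>\gamma$, the components with $\cF(Q_l)>\sigma^{-\gamma'}$ therefore have total weight tending to zero.

\section{Small-noise analysis}\label{sec:main}

\subsection{Degeneration of the variational posterior}

The first theorem applies to priors of every smoothness.

\begin{theorem}\label{thm1}
Fix $R,\delta>0$ and let $\sigma\to0$.
\begin{itemize}
\item[(i)] If $0<\alpha<\nu$ and $\gamma<d/(s+1)$, then
\[
\sup_{Q\in\cM_\gamma}Q\Big(\|W\|_\alpha\le R,\ \max_i|\nabla u(x_i)|\ge\delta\Big)\to0 .
\]
\item[(ii)] If $1<\alpha<\nu$ and $\gamma<d/(s+2)$, the same holds with $U_i$ in place of $\nabla u(x_i)$. If also $d=3$, then
\[
\sup_{Q\in\cM_\gamma}Q\big(\|W\|_\alpha\le R\big)\to0 .
\]
\end{itemize}
In particular, these conclusions hold for every variational posterior.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The last assertion follows because $s>1$ in case (i) and $s>2$ in case (ii), so that $\gamma$ can be taken above $d/(2s)$. In two dimensions, a vanishing gradient and $U_i=0$ say that $x_i$ is a local maximum of $u$ with isotropic Hessian. A bounded reconstruction thus places each well at the top of a circular pressure mound. In three dimensions, \eqref{trace} shows that no bounded field satisfies both conditions.

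For smoother priors, the restriction to bounded fields can be removed, and the degeneration has a rate.

\begin{theorem}\label{thm2}
Let $s>4d$ and $0<c<(1-d/4)(1-4d/s)$. As $\sigma\to0$, every variational posterior satisfies
\[
Q_\sigma\Big(|\nabla u(x_i)|+|U_i|\le\sigma^c\ \text{ for all }i\Big)\to1 .
\]
If $d=3$, then in addition
\[
Q_\sigma\Big(\kappa(x_i)\ge\sigma^{-c}\ \text{ for all }i\Big)\to1 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For example, take the data $y=G(0)$ of the homogeneous medium $\kappa=1$. The field $W=0$ is the prior mean and fits the data exactly. Under the assumptions of Theorem \ref{thm2} with $d=3$, the variational mean and median of $\kappa(x_i)$ still tend to infinity. Meanwhile the data are fitted, since $E_{Q_\sigma}|G-y|^2\le2\sigma^2\cF(Q_\sigma)\to0$.

\subsection{Comparison with the exact posterior}

Fix $0<\alpha<\min(\nu,1)$ and consider the open sets
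\[
\mathcal K_R=\Big\{W:\ \|W\|_\alpha<R,\ \min_i|\nabla u(x_i)|>1/R\Big\}.
\]
They depend neither on $\sigma$ nor on the data.

\begin{theorem}\label{thm3}
Let $\nu>0$ and $0<\gamma<d/(s+1)$. Let $y$ be generated by \eqref{data} from a field drawn from $\Pi$. Then
\[
\lim_{R\to\infty}\ \liminf_{\sigma\to0}\ E\,\Pi_y(\mathcal K_R)=1,
\]
whereas $\sup_{Q\in\cM_\gamma}Q(\mathcal K_R)\to0$ in probability for every $R$. Moreover, the infimum of $\KL(Q,\Pi_y)$ over all mixtures of at most $\exp(\sigma^{-\gamma})$ product measures tends to infinity in probability.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\section{Discussion}\label{sec:disc}

With a fixed set of wells, more accurate data drive mean-field VB to fields with features that neither the data nor the prior support. More flexible factors do not prevent this, and neither do mixtures of the size allowed above. The proofs use independence only for the coefficients in $\cA_K$, so a joint treatment of a fixed number of leading coefficients does not prevent it either.

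The results have limits. For $s\le4d$ we prove only the alternative in Theorem \ref{thm1}, and we do not claim that the threshold or the exponent in Theorem \ref{thm2} is sharp. We use the cosine basis, algebraic eigenvalue decay and a resolution that grows with the accuracy. The experiments of \cite{yang} use a squared exponential covariance with a fixed number of bounded coefficients, and are not covered. The theorems are asymptotic and concern near-optimal approximations. An algorithm can avoid the artifacts by stopping at a poor local optimum, but by Theorem \ref{thm1} its objective then exceeds the optimal value by a power of $1/\sigma$. It remains open whether families that retain the correlations along the sensitivities $S_1,\dots,S_M$ are free of similar effects.

\appendix
\section*{Appendix}

\section{Expansion of the sensitivity}\label{app:forward}

\subsection*{Proof of Lemma \ref{low}}

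Let $\Gamma(z)$ be the fundamental solution of $-\Delta$. Put $\kappa_0=\kappa(x_i)$, $J=\kappa\nabla u/\kappa_0$, $J_0=\nabla u(x_i)$ and $v=\kappa_0g_i-\Gamma$. Then $S_i=J\cdot\nabla(\Gamma+v)$. Let $q=d/(d-1)$, and choose $p>q$ such that $|z|^{1-d+(\alpha-m+1)}$ is locally in $L^p$.

All bounds below are local in $\Omega$ and uniform for $\|W\|_\alpha\le R$. By (E2), $J$ is bounded in $C^\alpha$. The function $v$ is bounded in $H^{1,r}$ for $1<r<q$, and
\[
\cL_Wv=\nabla\cdot\big((\kappa-\kappa_0)\nabla\Gamma\big).
\]
By (E3), $\nabla v$ is bounded in $L^p$.

Put $S^{(1)}=J_0\cdot\nabla\Gamma$. For $m=1$, the remainder
\[
\mathcal R=S_i-S^{(1)}=(J-J_0)\cdot\nabla\Gamma+J\cdot\nabla v
\]
is bounded in $L^p$.

For $m=2$, put $b=\nabla W$, $b_0=b(x_i)$ and $\Gamma_1=-\frac12(b_0\cdot z)\Gamma$. Then $-\Delta\Gamma_1=b_0\cdot\nabla\Gamma$, and so
\[
-\Delta(v-\Gamma_1)=(b-b_0)\cdot\nabla\Gamma+b\cdot\nabla v .
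\]
The right side is bounded in $L^p$, so $v-\Gamma_1$ is bounded in $H^{2,p}$. Let $J_1=\nabla^2u(x_i)z+(b_0\cdot z)J_0$ be the linear Taylor term of $J$, and put $S^{(2)}=J_1\cdot\nabla\Gamma+J_0\cdot\nabla\Gamma_1$. The remainder $\mathcal R=S_i-S^{(1)}-S^{(2)}$ equals
\[
(J-J_0-J_1)\cdot\nabla\Gamma+(J-J_0)\cdot\nabla\Gamma_1+J\cdot\nabla(v-\Gamma_1).
\]
The gradients of the first two terms are $O(|z|^{\alpha-d})$. Hence $\mathcal R$ is bounded in $H^{1,p}$.

In both cases, $\chi\mathcal R$ is bounded in $H^{m-1,p}$ with $p>q$. By (E2) it is also bounded in $C^\alpha$ outside any neighborhood of $x_i$. It therefore ranges over a relatively compact subset of $H^{m-1,q}(\mathbb T)$. By the Hausdorff--Young inequality, the sequences $|k|^{m-1}\widehat{\chi\mathcal R}(k)$ form a relatively compact subset of $\ell^d$, and so have uniformly small tails. Since $d\ge2$,
\[
\Big(K^{-d}\sum_{\cA_K}|\widehat{\chi\mathcal R}|^2\Big)^{1/2}\le C\Big(K^{-d}\sum_{\cA_K}|\widehat{\chi\mathcal R}|^d\Big)^{1/d}=o(K^{-m}).
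\]

It remains to transform the explicit terms, with the convention $\widehat S(k)=\int e^{\ii k\cdot z}S\,dz$. All derivatives of $(1-\chi)S^{(j)}$ of high order are integrable on $\mathbb R^d$, so removing $\chi$ costs $O(|k|^{-\infty})$. For $k\ne0$ we have $\widehat\Gamma=|k|^{-2}$, which gives $-\widehat{S^{(1)}}=p_1$ and
\begin{align*}
-\widehat{J_1\cdot\nabla\Gamma}&=\frac{\nabla\cdot J(x_i)}{|k|^2}-2\,\frac{k^\top\nabla^2u(x_i)k+(b_0\cdot k)(J_0\cdot k)}{|k|^4},\\
-\widehat{J_0\cdot\nabla\Gamma_1}&=\frac{(b_0\cdot k)(J_0\cdot k)}{|k|^4}.
\end{align*}
Since $\nabla\cdot J=-f/\kappa_0$, these two terms add up to $p_2$. \qed

\subsection*{Proof of Lemma \ref{high}}

Let $b=\nabla W$ and $h=\chi e^{\ii k\cdot z}$. By \eqref{d1},
\[
\kappa^{-1}\cL_Wu_h=e^{\ii k\cdot z}\big(\ii\chi k\cdot\nabla u+\nabla\chi\cdot\nabla u-\chi f/\kappa\big).
\]
For any amplitude $v$ we have $\kappa^{-1}\cL_W(e^{\ii k\cdot z}v)=e^{\ii k\cdot z}(|k|^2-\mathcal D_1-\mathcal D_0)v$, where $\mathcal D_1=\ii k\cdot(2\nabla+b)$ and $\mathcal D_0=\Delta+b\cdot\nabla$. Define
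\begin{gather*}
|k|^2v_1=\ii\chi k\cdot\nabla u,\qquad |k|^2v_2=\mathcal D_1v_1+\nabla\chi\cdot\nabla u-\chi f/\kappa,\\
|k|^2v_{j+1}=\mathcal D_1v_j+\mathcal D_0v_{j-1}\quad(j\ge2).
\end{gather*}
These functions are supported in $\operatorname{supp}\chi$. By induction $p_j:=v_j(x_i)$ lies in $\mathcal P_j$, and for $j=1,2$ it agrees with \eqref{symbols}.

Lemma \ref{flux} and (E2) at scale $c/\Lambda$ give $\kappa|\nabla^lu|\le C\Lambda^{d-2+l}$ on $\operatorname{supp}\chi$ for $l\ge1$. Also $\kappa|\nabla^l(f/\kappa)|\le C\Lambda^l$. By induction,
\[
\kappa|\nabla^lv_j|\le C_{j,l}\,\Lambda^{d-2+j+l}|k|^{-j}.
\]
The function $w=u_h-e^{\ii k\cdot z}\sum_{j\le n}v_j$ vanishes on $\partial\Omega$ and satisfies
\[
|\cL_Ww|=\kappa\,|\mathcal D_1v_n+\mathcal D_0v_{n-1}+\mathcal D_0v_n|\le C\Lambda^d(\Lambda/|k|)^{n-1}.
\]
The maximum principle in (E1) gives the stated bound for $w(x_i)$. \qed

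\section{Proof of Proposition \ref{upper}}\label{app:upper}

Fix $\alpha<\nu$, and put $T=4\log(1/\sigma)$ and $K_0=\sigma^{-1/(2s)}$.

\medskip\noindent\underline{\it The lenses}

Choose $r>0$ so that the closed balls $\overline B(x_i,6r)$ are disjoint and contained in $\Omega$. Let $0\le\zeta_i\le1$ be smooth, compactly supported in the shell $r<|x-x_i|<5r$, and equal to $1$ for $2r\le|x-x_i|\le4r$. For a constant $A$ chosen below, and for $\sigma$ so small that $T\ge A$, set
\[
V_\tau=T+\sum_i(\tau_i-T)\zeta_i,\qquad \tau\in[-A,A]^M .
\]
Each well lies in a region of permeability $e^T$, enclosed by a shell that controls its pressure. Every $C^j$ norm of $V_\tau$ is $O(T)$.

Consider any $W=V_\tau+\xi$ with $\|\xi\|_\alpha\le1$. It is $\alpha$-regular at scale $1/T$, so Lemma \ref{flux} gives
\begin{equation}\label{lensflux}
\|\kappa\nabla u\|_\infty\le CT^{d-1}.
\end{equation}
Outside the balls $B(x_j,5r)$ we have $\kappa\ge e^{T-1}$. Integrating $\nabla u$ along paths from $\partial\Omega$ shows that $u\le CT^{d-1}e^{-T}$ there.

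If $\tau_i=A$, then $\kappa\ge e^{A-1}$ on $B(x_i,5r)$, and (E1) gives $G_i(W)\le Ce^{-A}+o(1)$. If $\tau_i=-A$, the lower bound in (E1) gives $u\ge ce^A$ on the sphere $|x-x_i|=3r$, and the minimum principle gives $G_i(W)\ge ce^A$. These constants do not depend on $A$. We can therefore fix $A$ so that, for small $\sigma$ and all $y\in\mathcal Y$,
\begin{equation}\label{faces}
G_i(W)\le y_i/2\ \text{ if }\tau_i=A,\qquad G_i(W)\ge2y_i\ \text{ if }\tau_i=-A .
\end{equation}
From now on constants may depend on $A$.

\medskip\noindent\underline{\it Smoothness of the sensitivity}

We have $\kappa\ge e^{-A-1}$, so (E1) and duality give $\|g_i\|_{L^2}\le C$. Testing the equation for $g_i$ with $g_i/(1+g_i)$ gives $\int\kappa|\nabla g_i|^2(1+g_i)^{-2}\le1$. This test is justified by first mollifying the point source. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lensgreen}
\|\kappa^{1/2}\nabla g_i\|_{L^1}\le C .
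\end{equation}
Let $0\le\omega\le1$ be smooth, compactly supported in the union of the open shells, and equal to $1$ on the supports of all $\zeta_j$. Where $\omega\ne1$ we have $\kappa^{-1/2}\le C\sigma^2$. Thus \eqref{lensflux} and \eqref{lensgreen} give
\[
\|(1-\omega)S_i\|_{L^1}\le T^C\sigma^2 .
\]
The support of $\omega$ stays away from the wells and from $\partial\Omega$. Near it, (E2) at scale $1/T$, with \eqref{lensflux} and \eqref{lensgreen}, bounds both $\kappa\nabla u$ and $\nabla g_i$ in $C^\alpha$ by $T^C$. Hence $\|\omega S_i\|_\alpha\le T^C$, and Jackson's inequality gives
\[
\sum_{|k|>K_0}\langle\omega S_i,\Phi_k\rangle^2\le T^CK_0^{-2\alpha}.
\]
Put $b_k=\sigma^2$ for $|k|\le K_0$ and $b_k=1$ otherwise. Since the $\Phi_k$ are uniformly bounded and $\sum\lambda_k<\infty$, we obtain
\begin{equation}\label{grad}
\sum_kb_k^2\,|DG_i(W)\psi_k|^2\le T^C\big(\sigma^4+K_0^{-2s-2\alpha}\big).
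\end{equation}

\medskip\noindent\underline{\it The trial measure}

Let $V_\tau^N$ be the projection of $V_\tau$ on the modes $|k|\le N$. Since $N\ge\sigma^{-1/s}$, we have $\|V_\tau-V^N_\tau\|_\alpha\le1/2$ for small $\sigma$. Let $Q_\tau$ be the law of
\[
V_\tau^N+\xi,\qquad \xi=\sum_{|k|\le N}b_k\eta_k\psi_k,
\]
where the $\eta_k$ are independent standard Gaussians. This is a Gaussian product measure, and
\[
\KL(Q_\tau,\Pi)\le CT^2+CTK_0^d .
\]
By \eqref{series}, $P(\|\xi\|_\alpha>1/4)=O(\sigma^\infty)$. By (E1), $G_i(V^N_\tau+\xi)\le Ce^{\|\xi\|_\infty}$, and every moment of this bound is bounded uniformly by Fernique's theorem \cite{bogachev}. The exceptional event therefore contributes $O(\sigma^\infty)$ to the first two moments of $G_i$.

The map $\tau\mapsto E_{Q_\tau}G-y$ is continuous. By \eqref{faces}, its $i$th component has opposite signs on the faces $\tau_i=\pm A$. The Poincar\'e--Miranda theorem gives a $\tau$ with $E_{Q_\tau}G=y$.

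To bound the variance, let $0\le\varphi\le1$ be a Lipschitz function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Apply the Gaussian Poincar\'e inequality \cite{bogachev} to $G_i(V^N_\tau+\xi)\,\varphi(\|\xi\|_\alpha)$ as a function of $(\eta_k)$. By Sobolev embedding, $\|\xi\|_\alpha$ is uniformly Lipschitz with respect to the $\ell^2$ norm. The term in which $\varphi$ is differentiated is therefore $O(\sigma^\infty)$. The other term is bounded by \eqref{grad}. Since $\sigma^{-2}=K_0^{4s}$, we conclude that
\[
\cF(Q_\tau)\le T^C\big(K_0^d+K_0^{2s-2\alpha}\big)\le 2T^CK_0^{d+2(\nu-\alpha)} .
\]
Taking $\alpha$ close to $\nu$ finishes the proof. \qed

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{app:main}

There are finitely many wells, so we fix one of them. Both proofs use the following two preparations.

\medskip\noindent\underline{\it Most coordinates still fluctuate}

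Let $Q=\bigotimes q_k$ be a product measure. Let $0<\epsilon<1$ and $2\sqrt d\,K\le N$. Draw $\theta$ and $\theta'$ independently from $Q$. Let $W$ be the field with coefficients $\theta$, and let $W^{(k)}$ be obtained from it by replacing $\theta_k$ with $\theta_k'$. Each of these fields has law $Q$. Put
\[
t_k=|\theta_k-\theta'_k|/2,\qquad I=\{k\in\cA_K:\ K^{-\epsilon}\le t_k\le K^\epsilon\}.
\]
For $k\in\cA_K$, Pinsker's inequality gives $P(k\notin I)\le CK^{-\epsilon}+(2\KL(q_k,\mathcal N(0,1)))^{1/2}$. These divergences sum to at most $\cF(Q)$. Hence
\begin{equation}\label{good}
E|\cA_K\setminus I|\le CK^{d-\epsilon}+C\big(K^d\cF(Q)\big)^{1/2}.
\end{equation}

\medskip\noindent\underline{\it Most coordinates determine the singularity}

\begin{lemma}\label{extract}
Fix $n\ge1$ and $0<\epsilon<1$, and let $K$ be large. Let $\ell(h)=\int_\Omega hS$ with $S\in L^1$, and suppose $|\ell(\Phi_l)|\le K^d(1+|l|)$ for all $l$. Let $p_j\in\mathcal P_j$, and let $I\subset\cA_K$ satisfy $|\cA_K\setminus I|\le K^{d-\epsilon/2}$. If
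\[
K^{-d}\sum_{k\in I}|\ell(\Phi_k)|^2+K^{-d}\sum_{k\in\cA_K}\Big|\ell(\chi e^{\ii k\cdot z})-\sum_{j\le n}p_j(k)\Big|^2\le\delta^2,
\]
then $\sum_{j\le n}K^{-j}\|p_j\|\le C\delta+O(K^{-\infty})$.
\end{lemma}

\begin{proof}
For $k,l\in\mathbb N_0^d$, changing signs of coordinates of $l$ cannot decrease $|k-l|$. The coefficient of $\Phi_l$ in $\chi e^{\ii k\cdot z}$ is therefore at most $C_r(1+|k-l|)^{-r}$ in modulus, for every $r$.

Let $I'$ consist of the points of $I$ at distance more than $K^{\epsilon/(4d)}$ from $\mathbb N_0^d\setminus I$. Then $|\cA_K\setminus I'|=o(K^d)$. For $k\in I'$,
\[
|\ell(\chi e^{\ii k\cdot z})|\le C\sum_{l\in I}(1+|k-l|)^{-d-1}|\ell(\Phi_l)|+O(K^{-\infty}).
\]
Put $p=\sum_jK^{-j}p_j$, so that $\sum_jp_j(k)=p(k/K)$. Young's convolution inequality gives
\[
\Big(K^{-d}\sum_{k\in I'}|p(k/K)|^2\Big)^{1/2}\le C\delta+O(K^{-\infty}).
\]
The sum $\mathcal P_1+\dots+\mathcal P_n$ is direct, because the degrees of homogeneity differ. It is finite-dimensional, and its elements are analytic away from the origin. Hence $\|p\|_{L^2([1,2]^d)}$ is a norm on it, equivalent to every other norm. By Riemann sums, the left side above equals $(1+o(1))\|p\|_{L^2([1,2]^d)}$, uniformly in $p$ and $I$.
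\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

Let $m=1$ in case (i) and $m=2$ in case (ii), so that $s>m$. We may assume $m-1<\alpha<m$ and $\gamma>d/(2s)$. Put $K=\sigma^{-1/(s+m)}$, which is $o(N)$. By \eqref{mix}, it suffices to prove the limits uniformly over product measures with
\[
\cF(Q)\le K^{d-4\epsilon},
\]
for a sufficiently small fixed $\epsilon>0$. We also require $3\epsilon<\nu-\alpha$ and $\epsilon<s-m$.

\medskip\noindent\underline{\it Conditioning}

Condition on the unordered pairs $\{\theta_k,\theta'_k\}$, $k\in\cA_K$, and on all $\theta_k$ with $k\notin I$. Then
\[
W=\overline W+\xi,\qquad \xi=\sum_{k\in I}\eta_kt_k\psi_k,
\]
where $\overline W$, $I$ and the $t_k$ are fixed, and the $\eta_k$ are independent fair signs. Write $E_\eta$ for the conditional expectation. By \eqref{series}, the event $\cT=\{\|\xi\|_\alpha\le K^{-\epsilon}\}$ has conditional probability $1-O(K^{-\infty})$. By \eqref{good}, \eqref{free} and Markov's inequality, with probability tending to one,
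\begin{equation}\label{event}
|\cA_K\setminus I|\le K^{d-\epsilon/2},\qquad E_\eta|G(W)-y|^2\le\sigma^2K^{d-3\epsilon}.
\end{equation}
On $\cT\cap\{\|W\|_\alpha\le R\}$ we have $\|\overline W\|_\alpha\le R+1$. We therefore fix a value of the conditioning for which this bound and \eqref{event} hold. All estimates below are uniform in that value.

\medskip\noindent\underline{\it The averaged sensitivity is small}

Let $X=(G_i(W)-y_i)\mathbf 1_\cT$ and $\ell=E_\eta[\mathbf 1_\cT DG_i(W)]$. The variable $X$ is bounded. Flipping $\eta_k$ changes $W$ into $W-2\eta_kt_k\psi_k$, and we write $X^{(k)}$ for the resulting value of $X$. Taylor's formula and \eqref{rough} apply when both sign vectors lie in $\cT$. The remaining event contributes $O(K^{-\infty})$. Hence, for $k\in I$,
\[
E_\eta[\eta_kX]=\tfrac12E_\eta[\eta_k(X-X^{(k)})]=t_k\sqrt{\lambda_k}\,\big(\ell(\Phi_k)+O(K^{\epsilon-s})\big).
\]
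The signs are orthonormal, so $\sum_{k\in I}(E_\eta[\eta_kX])^2\le E_\eta X^2$. With \eqref{event} this gives
\[
K^{-d}\sum_{k\in I}|\ell(\Phi_k)|^2\le C\sigma^2K^{2s-\epsilon}+CK^{2\epsilon-2s}=o(K^{-2m}).
\]

\medskip\noindent\underline{\it Conclusion}

Put $\bar p_j=E_\eta[\mathbf 1_\cT\,p_j(W,\cdot)]$. By Lemma \ref{low} and Jensen's inequality, Lemma \ref{extract} applies to $\ell$ and the $\bar p_j$, with $n=m$ and an error of size $o(K^{-m})$. It gives $\|\bar p_j\|=o(1)$ for $j\le m$.

By the interior Schauder estimates, $W\mapsto p_j(W,\cdot)$ is Lipschitz on bounded subsets of $C^\alpha$ for $j\le m$. It therefore varies by $O(K^{-\epsilon})$ on $\cT$, and so $\|p_j(W,\cdot)\|=o(1)$ everywhere on $\cT$. By \eqref{symbols}, $\nabla u(x_i)=o(1)$ on $\cT$, and if $m=2$ then also $U_i=o(1)$.

If $m=2$ and $d=3$, then \eqref{trace} gives $f(x_i)/\kappa(x_i)=o(1)$ on $\cT$. This contradicts $\kappa(x_i)\le e^{R+2}$. For small $\sigma$, the event $\{\|W\|_\alpha\le R\}$ can thus occur only if $\cT$ or \eqref{event} fails, and the probability of that tends to zero. \qed

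\subsection*{Proof of Theorem \ref{thm2}}

Fix a small $\epsilon>0$ and $\alpha\in(\nu-\epsilon,\nu)$. Put
\[
\Lambda=\sigma^{-d/(4s)-\epsilon},\qquad K=\Lambda^{1+\epsilon}.
\]
Since $d<4$, we have $K=o(N)$ when $\epsilon$ is small. By Proposition \ref{upper} and \eqref{mix}, it suffices to treat product measures with $\cF(Q)\le\sigma^{-d/(2s)-\epsilon}=o(\Lambda^2)$.

\medskip\noindent\underline{\it A priori bounds}

Fernique's theorem gives $E_\Pi\exp(c_0\|W\|_\alpha^2)\le C$ for some $c_0>0$, uniformly in $N$. The entropy inequality $E_QX\le\KL(Q,\Pi)+\log E_\Pi e^X$ then gives $E_Q\|W\|_\alpha^2=o(\Lambda^2)$. Combine this with \eqref{free}, \eqref{good} and Markov's inequality. With probability tending to one,
\begin{gather*}
\|W\|_\alpha\le\Lambda,\qquad|\cA_K\setminus I|\le K^{d-\epsilon/2},\qquad|G(W)-y|\le\sigma\Lambda,\\
K^{-d}\sum_{k\in\cA_K}|G(W^{(k)})-y|^2\le\sigma^2\Lambda^2 .
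\end{gather*}
The rest of the proof is deterministic and takes place on this event. In particular $G_i(W)\le C$.

Let $V$ be the convolution of $W$ with a radial Schwartz kernel of width $1/\Lambda$ whose Fourier transform equals $1$ near the origin. Then $\|V\|_\alpha\le C\Lambda$ and
\begin{equation}\label{moll}
\|\nabla^jV\|_\infty\le C_j\Lambda^j\ \ (j\ge1),\qquad\|W-V\|_{C^j}\le C\Lambda^{1+j-\alpha}\ \ (j=0,1,2).
\end{equation}
For $k\in I$ we also have $\|W^{(k)}-W\|_{C^1}\le CK^{1+\epsilon-s}$. Since $s>4d$, the segments from $W$ to $V$ and from $W$ to $W^{(k)}$ have length at most $\Lambda^{1-d}$ in $C^1$. By the first bound in \eqref{smooth}, $\log G_i$ changes by at most a constant along them. Hence $G_i\le C$ on all these segments.

\medskip\noindent\underline{\it The smoothed field}

Let $\ell=DG_i(V)$. Apply the second bound in \eqref{smooth} on the two segments. For $k\in I$ this gives
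\[
|\ell(\Phi_k)|\le CK^{s+\epsilon}|G_i(W^{(k)})-G_i(W)|+C\Lambda^{2d-2}\big(K^{2+\epsilon-s}+K\Lambda^{2-\alpha}\big).
\]
Therefore
\[
\Big(K^{-d}\sum_{k\in I}|\ell(\Phi_k)|^2\Big)^{1/2}\le\Lambda^{C\epsilon}\big(\sigma\Lambda^{s+1}+\Lambda^{2d+1-\nu}\big).
\]
Here and below, the constant in the exponent $C\epsilon$ depends only on $s$.

Lemma \ref{high} applies to $V$, and $\Lambda/|k|\le\Lambda^{-\epsilon}$ on $\cA_K$. We fix $n$ so large that its remainder is smaller than the last bound. By \eqref{smooth} we also have $|\ell(\Phi_l)|\le K^d(1+|l|)$ for all $l$. Lemma \ref{extract} now bounds $K\|p_1(V,\cdot)\|+\|p_2(V,\cdot)\|$. Since $|\nabla V|\le C\Lambda\le K$, formula \eqref{symbols} yields
\begin{equation}\label{final}
\Lambda|\nabla u(x_i)|+|U_i|\le\Lambda^{C\epsilon}\big(\sigma\Lambda^{s+3}+\Lambda^{2d+3-\nu}\big)
\end{equation}
for the field $V$.

\medskip\noindent\underline{\it Return to $W$}

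Let $h=W-V$, and consider any field on the segment from $V$ to $W$. It is $\alpha$-regular at scale $1/\Lambda$. By \eqref{moll}, Lemma \ref{flux} and (E2), the right side $\phi$ of \eqref{d1} satisfies $\|\phi\|_\infty\le C\Lambda^{d+1-\alpha}$, and $|\nabla\phi|\le C\Lambda^{d+2-\alpha}$ near $x_i$. A second application of Lemma \ref{flux} and (E2) gives
\[
\kappa(x_i)\big(\Lambda|\nabla u_h(x_i)|+|\nabla^2u_h(x_i)|\big)\le C\Lambda^{2d+1-\alpha}.
\]
The lower bound in (E1) and $G_i\le C$ give $1/\kappa(x_i)\le C\Lambda^2$. Thus the derivatives of $\Lambda\nabla u(x_i)$, $\nabla^2u(x_i)$ and $f(x_i)/\kappa(x_i)$ along the segment are all $O(\Lambda^{2d+3-\alpha})$. It follows that \eqref{final} also holds for $W$.

As $\epsilon\to0$, the exponents of $\sigma$ in the two terms of \eqref{final} tend to
\[
\frac12-\frac3{2s},\quad\frac12-\frac4s\quad(d=2),\qquad\qquad\frac14-\frac9{4s},\quad\frac34-\frac{63}{8s}\quad(d=3).
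\]
For $s>4d$, each is at least $(1-d/4)(1-4d/s)$, which exceeds $c$. For small $\epsilon$ the right side of \eqref{final} is therefore $o(\sigma^c)$, and this proves the first claim. If $d=3$, then \eqref{trace} and $|\nabla W|\le C\Lambda$ give $f(x_i)/\kappa(x_i)=o(\sigma^c)$, which proves the second. \qed

\section{Proof of Theorem \ref{thm3}}\label{app:exact}

\noindent\underline{\it Stagnation has prior probability zero}

Write $\Psi(W)=\nabla u(x_i)$. We first show that $\Psi$ is not identically zero. Take a small ball $B=B(x_0,r)$ with $|x_i-x_0|=r/2$, and let $v$ solve $-\Delta v=f$ in $B$ with $v|_{\partial B}=0$. By scaling,
\[
\nabla v(x_i)=-f(x_i)(x_i-x_0)/d+O(r^2),
\]
which is nonzero for small $r$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $\overline B$, with $0\le\zeta<1$ elsewhere, and take $W=T(1-\zeta)$. The energy $\int\kappa|\nabla u|^2$ stays bounded as $T\to\infty$. Every weak limit of $u$ in $H^1_0$ has zero gradient on the connected set $\Omega\setminus\overline B$. It therefore vanishes there and equals $v$ in $B$. Since $u-v$ is harmonic in $B$, we get $\nabla u(x_i)\to\nabla v(x_i)$. By continuity, $\Psi(W_0)\ne0$ for some finite cosine sum $W_0$.

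Now let $W$ be given by \eqref{kle} with $N=\infty$, and let $W_{>n}$ be its part with $|k|>n$. By \eqref{series}, the event $\Psi(W_0+W_{>n})\ne0$ has probability tending to one as $n\to\infty$. On this event, for $n$ large, $\Psi$ is a nonzero analytic function of the finitely many remaining coefficients, so its zero set has Gaussian measure zero. Hence $P(\Psi(W)=0)=0$.

\medskip\noindent\underline{\it Conclusion}

It follows that the untruncated prior gives $\mathcal K_R$ a mass tending to one as $R\to\infty$. The truncated fields converge to the untruncated one in probability in $C^\alpha$, and $\mathcal K_R$ is open. Since $E\,\Pi_y(\mathcal K_R)=\Pi(\mathcal K_R)$, the first claim follows.

The data converge in distribution to a random vector with positive entries. With probability arbitrarily close to one, they lie in a fixed compact set $\mathcal Y$ for small $\sigma$. Theorem \ref{thm1}(i) then gives the second claim.

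Finally, fix $A>0$ and $\gamma<\gamma'<d/(s+1)$. For small $\sigma$, any mixture $Q$ of at most $\exp(\sigma^{-\gamma})$ product measures with $\KL(Q,\Pi_y)\le A$ lies in $\cM_{\gamma'}$. With probability tending to one, every such $Q$ has $Q(\mathcal K_R^c)\ge1/2$. The data processing inequality then gives
\[
A\ge\tfrac12\log\big(1/\Pi_y(\mathcal K_R^c)\big)-\log2 .
\]
By the first claim and Markov's inequality, the upper limit as $\sigma\to0$ of the probability of this inequality tends to zero as $R\to\infty$. Hence the probability that such a $Q$ exists tends to zero. \qed

\end{document}
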